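# The Number of Linear Matroid Parity Instances Needed for Shortest Disjoint Non-zero A-paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamaguchi (2015) reduced the problem of finding $k$ vertex-disjoint non-zero $A$-paths of minimum total length in a $\Gamma$-labeled graph to weighted linear matroid parity. His reduction uses one instance when $\Gamma$ has a suitable representation in $\mathrm{PGL}(2,\mathbb F)$, and several instances when $k=1$ and $\Gamma$ is finitely generated and abelian. We determine how many instances are needed, for every group and every $k$. As in his reduction, the matrices do not depend on the lengths, each edge gives its length to one pair of columns, and all other pairs have weight zero. The sizes, shapes, and fields of the matrices are arbitrary.

The answer is the least number of homomorphisms from $\Gamma$ to groups $\mathrm{PGL}(2,\mathbb F)$ such that any $k$ non-identity elements all remain non-trivial under one of them. If some $k$ non-identity elements do so under no such homomorphism, then $2^{\Omega(\sqrt{|E|})}$ instances are needed in the worst case. For example, $\mathbb Z_2\times\mathbb Z_4$ needs two instances for one path, three for two paths, and superpolynomially many for three paths. We also show that the end sets of non-zero $A$-path packings form a linear delta-matroid for all $\Gamma$-labeled graphs if and only if $\Gamma$ embeds in some $\mathrm{PGL}(2,\mathbb F)$.

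## 1 Introduction

### 1.1 Packing Non-zero A-paths

Throughout, $\Gamma$ is a non-trivial group with identity $1$. In a *$\Gamma$-labeled graph* $G=(V,E)$, every edge has a direction and a label in $\Gamma$, and parallel edges are allowed. A path may traverse edges in either direction. Its *label* is the product of the edge labels, with later edges on the left and with the labels of backward edges inverted. The path is *non-zero* if its label is not $1$. Given terminals $A\subseteq V$, an *$A$-path* joins two terminals and has no terminal in its interior. A *packing* is a family of $k$ vertex-disjoint non-zero $A$-paths, and we identify it with its edge set.

Chudnovsky et al. [5] introduced these paths as a generalization of Mader's $\mathcal S$-paths and proved a min-max formula for them. Chudnovsky, Cunningham, and Geelen [4] gave an algorithm, and Tanigawa and Yamaguchi [12] placed the problem within matroid matching. We study the weighted problem of [15].

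**Problem 1** (Shortest Disjoint Non-zero $A$-paths).

**Input** A $\Gamma$-labeled graph $G=(V,E)$, terminals $A\subseteq V$, an integer $k\ge1$, and lengths $\ell\in\mathbb R_{\ge0}^E$.

**Find** A packing of minimum total length.

### 1.2 Reductions to Linear Matroid Parity

Let $Z=(Z_s)_{s\in S}$ be a matrix over a field $\mathbb F$, divided into $d\times2$ blocks called *lines*. Write $Z(X)$ for the submatrix formed by the lines in $X\subseteq S$. We call $X$ a *parity base* if the columns of $Z(X)$ are a basis of the column space of $Z$.

**Problem 2** (Weighted Linear Matroid Parity).

**Input** A matrix $Z=(Z_s)_{s\in S}$ and weights $w\in\mathbb R^S$.

**Find** A parity base of minimum weight.

Iwata and Kobayashi [7] solved Problem 2 in polynomial time over finite fields and over $\mathbb Q$.

Suppose that $\Gamma$ acts through $\mathrm{PGL}(2,\mathbb F)$ on the projective line, and that some point is moved by every non-identity element. Yamaguchi [15, Theorem 2] showed that each feasible input $(G,A,k)$ then has a matrix whose optimal value in Problem 2 equals that of Problem 1 for every $\ell$. The matrix has a line of weight $\ell_e$ for each edge $e$, and extra lines of weight zero. For $k=1$ and a product of $p$ cyclic groups, he takes the best answer among $p$ such instances [15, Section 3.3].

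We ask when several instances can do what one cannot, and how many are needed. Define a *reduction with $N$ instances* for $(G,A,k)$ to be a list of $N$ matrices, each with a set of lines $S\supseteq E$, that has the following property.

> For every $\ell\in\mathbb R^E_{\ge0}$, give weight $\ell_e$ to each $e\in E$ and weight $0$ to all other lines. Then the smallest of the $N$ optimal values is the optimal value of Problem 1.

An infeasible problem has value $\infty$. The matrices may have any size, may be over different fields, and need not be efficiently computable. Let $N_k(\Gamma)\in\mathbb N\cup\{\infty\}$ be the least $N$ such that every $\Gamma$-labeled input $(G,A,k)$ has a reduction with at most $N$ instances.

The closest earlier result is due to Yamaguchi [14], who proved that a two-dimensional projective representation is necessary for a *coherent* representation of the unweighted problem. That is a single matrix whose rows are attached to the vertices, as in Schrijver's matrix for $\mathcal S$-paths [11, Chapter 73]. His result does not address other matrices or several instances. In a related direction, Aravind and Joglekar [2] found sets of monomials that no single read-once determinant can have.

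### 1.3 Results

A *representation* is a homomorphism $\rho\colon\Gamma\to\mathrm{PGL}(2,\mathbb F)$ for some field $\mathbb F$. A tuple $(\gamma_1,\dots,\gamma_k)$ *survives* in $\rho$ if $\rho(\gamma_j)\ne1$ for all $j$. Let $\pi_k(\Gamma)$ be the least size of a family of representations such that every $k$-tuple of non-identity elements survives in one of them. Put $\pi_k(\Gamma)=\infty$ if no finite family does this.

**Theorem 1.** *For every $k\ge1$, we have $N_k(\Gamma)=\pi_k(\Gamma)$. In particular, $N_k(\Gamma)=1$ if and only if $\Gamma$ embeds in $\mathrm{PGL}(2,\mathbb F)$ for some field $\mathbb F$.*

**Theorem 2.** *Suppose that some $k$-tuple of non-identity elements survives in no representation of $\Gamma$. Then there are $c>0$ and arbitrarily large inputs $(G,A,k)$ with $|A|=2k$ for which every reduction in the sense of Section 1.2 has at least $2^{c\sqrt{|E|}}$ instances. The hypothesis holds for some $k$ whenever $\Gamma$ embeds in no $\mathrm{PGL}(2,\mathbb F)$.*

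For a finite group and fixed $k$, therefore, either a constant number of instances suffices or no polynomial number does.

Let $\mathcal D(G,A)$ consist of the sets $X\subseteq A$ that are exactly the sets of ends of families of vertex-disjoint non-zero $A$-paths, including the empty family. We call $\mathcal D(G,A)$ *linear* if there is an alternating matrix $M$, over some field, whose principal submatrix $M[X]$ is nonsingular exactly for $X\in\mathcal D(G,A)$. Wahlström [13] proved linearity for Mader's $\mathcal S$-paths, answering a question of Pap. We determine the groups to which this extends.

**Theorem 3.** *The family $\mathcal D(G,A)$ is linear for every $\Gamma$-labeled graph $G$ and every terminal set $A$ if and only if $\Gamma$ embeds in $\mathrm{PGL}(2,\mathbb F)$ for some field $\mathbb F$.*

The upper bound in Theorem 1 follows quickly from [15]. The main work is to recover a representation from a matrix about which we know only its optimal values. Section 3 applies the theorems to particular groups.

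The lower bounds use only whether the optimal value is zero, so they also hold for approximation within any finite factor. They do not cover reductions that copy one length to several lines or use penalties depending on $\ell$. They also do not imply that Problem 1 is computationally hard.

## 2 Proofs

### 2.1 Pfaffian Models

For a line $Z_s$, put $\lambda_s:=Z_s\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)Z_s^\top$. A *model* for $G$ consists of an alternating matrix $B\in\mathbb F^{d\times d}$ and lines $Z_e\in\mathbb F^{d\times 2}$ for $e\in E$. It *accepts* $F\subseteq E$ if
$$\operatorname{Pf}\Bigl(B+\sum_{e\in F}x_e\lambda_e\Bigr)$$
is a non-zero polynomial in the indeterminates $x_e$. Supersets of accepted sets are accepted. A model is *sound* if every accepted set contains a packing.

Consider one matrix of a reduction, with its redundant rows deleted. Lovász [9] showed that
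$$\operatorname{Pf}\Bigl(\sum_{s\in S}x_s\lambda_s\Bigr)=\sum_{2|X|=d}\det Z(X)\prod_{s\in X}x_s .$$
Taking $B=\sum_{s\notin E}x_s\lambda_s$ gives a model over a rational function field. It accepts $F$ exactly when the optimal value is zero for the length that is $0$ on $F$ and $1$ elsewhere. Thus *a reduction with $N$ instances gives $N$ sound models that together accept every packing*.

For terminals $s_1,t_1,\dots,s_k,t_k$ and a tuple $\tau=(\gamma_1,\dots,\gamma_k)$, a *$\tau$-linkage* is a packing whose $j$-th path runs from $s_j$ to $t_j$ with label $\gamma_j$. For $\Delta\subseteq\Gamma$, a *local representation* is a map $\rho\colon\Delta\to\mathrm{PGL}(2,\mathbb K)$ with $\rho(gh)=\rho(g)\rho(h)$ whenever $g,h,gh\in\Delta$. All our lower bounds come from the next statement.

**Proposition 4.** *Let $\Delta\subseteq\Gamma$ be finite with $1\in\Delta=\Delta^{-1}$, let $\mathcal T$ be a set of $k$-tuples of non-identity elements of $\Delta$, and let $N\ge1$. There is a $\Gamma$-labeled graph $H$ with terminals $s_1,t_1,\dots,s_k,t_k$ with the following property.*

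*Suppose that $N$ sound models for $H$ together accept all $\tau$-linkages for all $\tau\in\mathcal T$. Then there are $N$ local representations of $\Delta$ such that each $\tau\in\mathcal T$ survives in one of them. Each is over a rational function field over the field of the corresponding model.*

We first prepare some linear algebra. It is a form of the pivoting used in augmenting-path algorithms for matroid parity (cf. [6]).

Suppose that a model does not accept $F$ but accepts $F+z$ for an edge $z$. Over $\mathbb K:=\mathbb F(y_e:e\in E)$, the matrix
$$C:=B+\sum_{e\in F}y_e\lambda_e+\lambda_z$$
is nonsingular, while $C-\lambda_z$ is singular. Let $R$ and $L_e$ $(e\notin F)$ be copies of $\mathbb K^2$. Define an alternating form $\langle\cdot,\cdot\rangle$ on their direct sum as follows. Each summand is isotropic. Distinct summands $L_e,L_f$ are paired by the matrix $-Z_e^\top C^{-1}Z_f$, and $R$ is paired with the others in the same way, using $Z_z$.

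Put $L_I:=\bigoplus_{e\in I}L_e$. Call $I\subseteq E\setminus F$ *regular* if the form is nondegenerate on $R\oplus L_I$, and *singular* otherwise.

**Claim 5.** *Suppose that $F\cup I'$ is not accepted for any proper subset $I'$ of $I$. Then $I$ is regular if and only if $F\cup I$ is accepted.*

*Proof.* We use the standard expansion
$$\operatorname{Pf}\Bigl(C+\sum_s x_s\lambda_s\Bigr)=\operatorname{Pf}C\cdot\sum_I\operatorname{Pf}\bigl(-Z(I)^\top C^{-1}Z(I)\bigr)\prod_{s\in I}x_s .$$
Apply it to the lines outside $F$ together with an additional copy of $Z_z$, whose variable we set to $-1$. The constant term vanishes, so the $2\times2$ diagonal block of this copy has Pfaffian $1$. Hence the coefficient of $\prod_{e\in I}x_e$ is $-\operatorname{Pf}C$ times the Pfaffian of the Gram matrix on $R\oplus L_I$, where the diagonal block of $R$ is set to zero and those of the $L_e$ are retained.

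Setting the latter blocks to zero changes this Pfaffian by a linear combination of the Pfaffians for proper subsets of $I$. All of those vanish by assumption. ∎

We now consider only edges $e$ for which $\{e\}$ is singular. For these, the map $L_e\to R^*$ given by the form has rank at most one. If the rank is one, we call $e$ *rooted* and call the image its *color*. Fix a spanning functional for each color. For rooted $e$, choose a basis $e^+,e^-$ of $L_e$ such that $e^+$ is orthogonal to $R$ and $e^-$ induces that functional.

Two rooted edges $e,f$ are *tied* if they have the same color and $\langle e^+,f^+\rangle\ne0$. For rooted $c$ and $e$, put $\theta_c(e):=\langle e^-,c^+\rangle$. For rooted $c$ and any $e$, let $c|_e$ denote the functional $\langle c^+,\cdot\rangle$ on $L_e$.

**Claim 6.**

(a) *The rooted edges of a regular set have at least two colors. If $e,c$ have different colors, then $\{e,c\}$ is singular if and only if $\langle e^+,c^+\rangle=0$.*

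(b) *Consider three rooted edges, any two of which form a singular set. They form a regular set if and only if they can be named $e,f,c$ so that $e,f$ are tied, $c$ has another color, and $\theta_c(e)\ne\theta_c(f)$.*

(c) *Let $e_1,e_2,e_3$ have one color and $c$ another, with each $\{e_i,c\}$ singular. Suppose that $e_1,e_2$ are tied, $e_3$ is tied to neither, and $\theta_c(e_1)=\theta_c(e_2)$. Then $\{e_1,e_2,e_3,c\}$ is regular if and only if $\theta_c(e_3)\ne\theta_c(e_2)$ and $\langle e_3^+,e_1^--e_2^-\rangle\ne0$.*

*For the remaining parts, let $\alpha,\beta$ have different colors with $\{\alpha,\beta\}$ singular, and let $e,f$ be edges that are not rooted.*

(d) *The set $\{\alpha,e,\beta\}$ is regular if and only if $\alpha|_e$ and $\beta|_e$ are linearly independent.*

(e) *If $\alpha|_e\ne0$, $\beta|_f\ne0$, and $\alpha|_f=0$, then $\{\alpha,e,f,\beta\}$ is regular if and only if $\langle\ker\alpha|_e,\ker\beta|_f\rangle\ne0$.*

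*Proof.* If fewer than two colors occur in $I$, then $R$ meets the radical of $R\oplus L_I$ non-trivially. Otherwise, let $W:=L_I\cap R^\perp$. Since $R$ is isotropic and $(R\oplus W)/R\cong W$, the set $I$ is regular exactly when $W$ is nondegenerate. This proves (a).

In (b), if there are three colors, then the three vectors with superscript $+$ span an isotropic subspace of the four-dimensional space $W$, so $W$ is degenerate. If $e,f$ have one color and $c$ another, then $W$ has the basis $e^+,f^+,e^--f^-,c^+$. Its Pfaffian is $\pm\langle e^+,f^+\rangle(\theta_c(e)-\theta_c(f))$.

In (c), a basis of $W$ is $e_1^+,e_2^+,e_3^+,e_1^--e_2^-,e_3^--e_2^-,c^+$. Expanding along $c^+$ and then along $e_3^+$ gives
$$\pm\bigl(\theta_c(e_3)-\theta_c(e_2)\bigr)\,\langle e_3^+,e_1^--e_2^-\rangle\,\langle e_1^+,e_2^+\rangle .$$

In (d), the space $W$ is the sum of the isotropic planes $L_e$ and $\operatorname{span}(\alpha^+,\beta^+)$. Its Pfaffian is, up to sign, the determinant of their pairing.

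In (e), take bases $p,p'$ of $L_e$ and $q,q'$ of $L_f$ with $p\in\ker\alpha|_e$ and $q\in\ker\beta|_f$. Expanding along $\alpha^+$ gives $\pm\langle\alpha^+,p'\rangle\langle p,q\rangle\langle q',\beta^+\rangle$. ∎

### 2.2 Construction of Test Graph

Write $\Delta_r$ for the set of products of $r$ elements of $\Delta$. Form a sequence $g_1,\dots,g_m$ by concatenating the following parts:

- the entry $g_1=1$;
- a *preamble*, which lists all ordered triples of elements of $\Delta_{25}$ one after another;
- three *blocks*, each of which lists all ordered triples of elements of $\Delta_6$;
- the entry $g_m=1$.

*Step $i$* leads from position $i$ to position $i+1$ and has label $h_i:=g_{i+1}g_i^{-1}\in\Delta_{50}$.

The graph $H$ has the $2k$ terminals and the vertices $1,\dots,n$, where $n$ is large in terms of $\Delta,k,N$. For every $h\in\Delta_{50}$ and $u<v$, it has an edge $e(u,v,h)$ from $u$ to $v$ with label $h$. It also has edges from each $s_j$ to each $u\in\{1,\dots,n\}$, and from each such $u$ to each $t_j$, with all labels in $\Delta_{50}$.

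For $X=\{u_1<\dots<u_m\}$, let $P_{j,\gamma}(X)$ be the path $s_j,u_1,\dots,u_m,t_j$ with edge labels $1,h_1,\dots,h_{m-1},\gamma$. Its part up to $u_i$ has label $g_i$, and its remaining part has label $\gamma g_i^{-1}$. A set of $km$ vertices, cut into consecutive intervals $X_1<\dots<X_k$ of size $m$, thus gives a $\tau$-linkage $(P_{j,\gamma_j}(X_j))_j$. We call such linkages *ordered*.

Fix $N$ models as in Proposition 4. Classify each $km$-set by choosing, for every $\tau\in\mathcal T$, a model that accepts its ordered $\tau$-linkage. Ramsey's theorem gives a large vertex set on which these choices are constant. So each $\tau$ is *assigned* to one model, which accepts all ordered $\tau$-linkages on that set. Split the set as
$$X_1<\dots<X_k<U<Y_1<\dots<Y_k,\qquad |X_j|=|Y_j|=m .$$

A *scene* is a pair $(\tau,j)$ with $\tau\in\mathcal T$ and $1\le j\le k$. It belongs to the model to which $\tau$ is assigned. For a given scene, write $\gamma:=\gamma_j$, $X_j=\{x_1<\dots<x_m\}$, and $Y_j=\{x'_1<\dots<x'_m\}$. Let $F$ be the union of

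- the paths $P_{j',\gamma_{j'}}(X_{j'})$ for $j'<j$ and $P_{j',\gamma_{j'}}(Y_{j'})$ for $j'>j$;
- the path $P_{j,\gamma}(X_j)$ without its last edge;
- the path $P_{j,\gamma}(Y_j)$ without its first edge.

By soundness, $F$ is not accepted. For $z:=e(x_1,x'_2,h_1)$, the set $F+z$ contains an ordered $\tau$-linkage and is accepted. Each scene therefore has a form as in Section 2.1.

The edges $e(u,v,h)$ with $u,v\in U$ are the *inner edges*. For $1<i<m$ and $u\in U$, the *entry* and the *exit* at $u$ for position $i$ are
$$\alpha_i(u):=e(x_{i-1},u,h_{i-1}),\qquad\beta_i(u):=e(u,x'_{i+1},h_i).$$
From now on, $I$ consists of entries, exits, and inner edges. We call $I$ *connecting* if it contains an entry at some $u$, an exit at some $v$, and a path of inner edges between $u$ and $v$, where $u=v$ is allowed.

A *route* consists of an entry $\alpha_i(u)$, an increasing path of inner edges from $u$ to $v$, and an exit $\beta_{i'}(v)$. If the inner path has label $h$, the *label of the route* is $\gamma g_{i'}^{-1}hg_i$. The route is *standard* if $i\le i'$ and its inner edges have exactly the labels $h_i,\dots,h_{i'-1}$, in this order.

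**Claim 7.** *Non-connecting sets and routes with label $1$ are singular. Standard routes are regular.*

*Proof.* If $I$ is non-connecting, then $F\cup I$ contains no $s_j$–$t_j$ path. If $I$ is a route, it contains exactly one, and its label is that of the route. The other $k-1$ paths in $F$ are separate components. So in the first two cases $F\cup I$ is not accepted, by soundness. For a standard route, $F\cup I$ contains an ordered $\tau$-linkage and is accepted. In all cases the proper subsets of $I$ are non-connecting, so Claim 5 applies. ∎

In particular, all single edges are singular. Every entry and exit is rooted, since $\{\alpha_i(u),\beta_i(u)\}$ is regular. Claims 6(b) and 7 give a rule that we use repeatedly:

> $(*)$ If $e,f$ are tied, $c$ is rooted with another color, and $\{e,f,c\}$ is non-connecting, then $\theta_c(e)=\theta_c(f)$.

We apply Ramsey's theorem again, for pairs and for triples, and shrink $U$. We may then assume that the truth of each statement below is independent of the choice of $u<v<w$ in $U$, for all scenes, positions, and labels:

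- $e(u,v,h)$ is rooted;
- two specified edges among $\alpha_i(u)$, $e(u,v,h)$, $\beta_{i'}(v)$ are rooted with the same color;
- the forms of two specified scenes of one model agree on $L_{e(u,v,h)}\times L_{e(v,w,h')}$.

We call this property *homogeneity*. The numbers of Ramsey classes do not depend on $n$. For large $n$ we can therefore retain $|U|\ge D+3$, where $D:=4(k+1)(m+1)+4$.

### 2.3 Proof of Proposition 4

In Claims 8–10 the scene is fixed.

**Claim 8.** *No inner edge with label in $\Delta_{12}$ is rooted.*

*Proof.* Otherwise, by homogeneity, there is $h\in\Delta_{12}$ such that all inner edges $e(u,v):=e(u,v,h)$ are rooted.

Let $i$ be a step within the preamble with label $h$. The standard route $\{\alpha_i(u),e(u,v),\beta_{i+1}(v)\}$ is regular. By Claim 6(b), two of its edges are tied, the third edge $c$ has another color, and $\theta_c$ differs on the tied edges. By homogeneity, which two edges are tied does not depend on $u<v$.

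The tied edges cannot be the entry and the exit. If they were, take $u<u'<v<v'$ and $c=e(u,v)$. Consecutive members of
$$\alpha_i(u),\quad\beta_{i+1}(v'),\quad\alpha_i(u'),\quad\beta_{i+1}(v)$$
would be tied and would form a non-connecting set with $c$. Then $(*)$ would give $\theta_c(\alpha_i(u))=\theta_c(\beta_{i+1}(v))$, a contradiction. So $e(u,v)$ is tied either to the entry or to the exit. Call step $i$ *left* or *right* accordingly.

Choose $i,i'$ in the preamble with
$$(g_{i-1},g_i,g_{i+1})=(1,h,h^2),\qquad(g_{i'-1},g_{i'},g_{i'+1})=(\gamma,h\gamma,h^2\gamma).$$
The route $I_0:=\{\alpha_i(u),e(u,v),\beta_{i'+1}(v)\}$ has label $1$, so it is singular.

If both steps are left, take $u<v<v'$ and $c=\beta_{i'+1}(v)$. Both entries at $u$ are tied to $e(u,v')$, so $(*)$ gives
$$\theta_c(\alpha_i(u))=\theta_c(e(u,v'))=\theta_c(\alpha_{i'}(u))\ne\theta_c(e(u,v)).$$
If both are right, take $u'<u<v$ and $c=\alpha_i(u)$. In the same way,
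$$\theta_c(\beta_{i'+1}(v))=\theta_c(e(u',v))=\theta_c(\beta_{i+1}(v))\ne\theta_c(e(u,v)).$$
In either case $I_0$ is regular by Claim 6(b), a contradiction.

Thus one of the two steps, say $l$, is left, and the other, say $r$, is right. Note that $h_{r-1}=h$. Take $u<v<w$ and put
$$f:=e(u,v),\qquad e:=e(v,w),\qquad b:=\beta_{r+1}(w),\qquad c:=\beta_{l+1}(v).$$
Consecutive members of the sequence $f,\ \alpha_l(u),\ e(u,w),\ b,\ e$ are tied, and $c$ has another color. We have $\theta_c(f)\ne\theta_c(\alpha_l(u))$, while $(*)$ applies to each of the other three consecutive pairs. Hence
$$\theta_c(b)=\theta_c(e)\ne\theta_c(f).\tag{1}$$
By $(*)$ again, $f$ is tied to neither $b$ nor $e$.

Now let $c':=\alpha_{r-1}(u)$. The standard route $\{c',f,e,b\}$ is regular, so $c'$ has a color different from that of $f,e,b$. Moreover, $\theta_{c'}(b)=\theta_{c'}(e)$ by $(*)$. Claim 6(c), applied to $(b,e,f,c')$, gives $\langle f^+,b^--e^-\rangle\ne0$. Together with (1), the same claim shows that $\{b,e,f,c\}$ is regular. This set has no entry, contradicting Claim 7. ∎

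Let $i<i'$ be positions in the three blocks. All steps between them have labels in $\Delta_{12}$, so only the entry and the exit of a standard route from $i$ to $i'$ are rooted. Claim 6(a) and homogeneity show that
$$\alpha_i(u)\text{ and }\beta_{i'}(v)\text{ have different colors whenever }u<v.\tag{2}$$

Let $e=e(u,v,h)$ be an inner edge with $h\in\Delta$, and let $i$ be a step within a block with label $h$. By Claim 6(d),
$$P_i(e):=\ker\alpha_i(u)|_e\qquad\text{and}\qquad Q_i(e):=\ker\beta_{i+1}(v)|_e$$
are distinct points of the projective line $\mathbb P(L_e)$. Call $i$ an *$(a,h)$-step* if, in addition, $g_i=a$.

**Claim 9.** *For each $a\in\Delta_4$ there is a point $p_e(a)\in\mathbb P(L_e)$ such that*

- *$P_i(e)=p_e(a)$ for every $(a,h)$-step $i$ in the first or second block;*
- *$Q_{i'}(e)=p_e(a)$ for every $(a\gamma,h)$-step $i'$ in the second or third block.*

*Moreover, $p_e(1)\ne p_e(\gamma)$.*

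*Proof.* Every block contains steps of both kinds. If $i$ is in an earlier block than $i'$, then the route $\{\alpha_i(u),e,\beta_{i'+1}(v)\}$ has label $\gamma(ha\gamma)^{-1}ha=1$. By (2) and Claim 6(d), we have $P_i(e)=Q_{i'}(e)$. Using the pairs of blocks $(1,2)$, $(1,3)$, and $(2,3)$ identifies all the stated points.

For a $(\gamma,h)$-step $i$ in the second block, we get $p_e(\gamma)=P_i(e)\ne Q_i(e)=p_e(1)$. ∎

**Claim 10.** *Let $e=e(u,v,h)$ and $f=e(v',w,h')$ be inner edges with $h,h'\in\Delta$, $u<v'$, and $v<w$.*

(a) *If $v\ne v'$, then $L_e$ and $L_f$ are orthogonal.*

(b) *If $v=v'$, then the pairing of $L_e$ and $L_f$ is nondegenerate, and $\langle p_e(a),p_f(ha)\rangle=0$ whenever $a,ha\in\Delta_4$.*

*Proof.* Let $i$ be a step with label $h$ in the first or second block. For every step $i'$ with label $h'$ in the third block, the set $\{\alpha_i(u),f,\beta_{i'+1}(w)\}$ is non-connecting. By (2) and Claim 6(d), the functional $\alpha_i(u)|_f$ vanishes on $Q_{i'}(f)$. It thus vanishes on both $p_f(1)$ and $p_f(\gamma)$, so it is zero.

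Claim 6(e) now gives, for every later step $i'$ with label $h'$ within a block,
$$\{\alpha_i(u),e,f,\beta_{i'+1}(w)\}\text{ is regular}\iff\langle P_i(e),Q_{i'}(f)\rangle\ne0.\tag{3}$$
If $v\ne v'$, this set is non-connecting. Hence $p_e(1)$ and $p_e(\gamma)$ are orthogonal to $p_f(1)$ and $p_f(\gamma)$, which proves (a).

Suppose that $v=v'$. Take an $(a,h)$-step $i$ in the first block and an $(ha\gamma,h')$-step $i'$ in the third. The route in (3) has label $1$, which gives $\langle p_e(a),p_f(ha)\rangle=0$.

For $a\in\{1,\gamma\}$, the second block contains the consecutive triple $(a,ha,h'ha)$. Applying (3) to the corresponding standard route gives $\langle p_e(a),p_f(ha\gamma^{-1})\rangle\ne0$. The pairing matrix with rows $p_e(1),p_e(\gamma)$ and columns $p_f(h\gamma^{-1}),p_f(h)$ is therefore triangular with non-zero diagonal. ∎

Next we show that different scenes of one model see the same pairings.

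**Claim 11.** *For $h,h'\in\Delta$ and $u<v<w$ in $U$, the pairing of $L_{e(u,v,h)}$ and $L_{e(v,w,h')}$ is the same for all scenes of one model.*

*Proof.* Let $C$ and $C'$ be the matrices of two such scenes. Each scene has $|F|\le(k+1)(m+1)$, so $C-C'$ has rank at most $D$. The same holds for $C^{-1}-C'^{-1}=C^{-1}(C'-C)C'^{-1}$.

If the two pairings differ for one triple, they differ for all triples, by homogeneity. Choose $u<v_0<\dots<v_D<w$ in $U$, and consider the difference of the two forms on
$$\bigoplus_iL_{e(u,v_i,h)}\times\bigoplus_iL_{e(v_i,w,h')}.$$
By Claim 10(a), it is block diagonal with $D+1$ non-zero blocks. Its rank exceeds $D$, a contradiction. ∎

Fix a model that has a scene; any other model receives the trivial representation. In the situation of Claim 10(b), sending a point to its annihilator is a projective isomorphism $\mu_{e,f}\colon\mathbb P(L_e)\to\mathbb P(L_f)$. By Claim 11, it does not depend on the scene.

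Choose $u_0<u_1<u_2<u_3$ in $U$, and put $e:=e(u_0,u_1,1)$, $c_h:=e(u_1,u_2,h)$, and $f:=e(u_2,u_3,1)$. For $h\in\Delta$, define
$$\nu_h:=\mu_{c_h,f}\circ\mu_{e,c_h},\qquad\rho(h):=\nu_1^{-1}\nu_h\in\mathrm{PGL}(L_e).$$
In every scene of this model, Claim 10(b) gives
$$\rho(h)\,p_e(a)=p_e(ha)\qquad(h\in\Delta,\ a\in\Delta_3).\tag{4}$$

Let $\Omega$ be the set of the points $p_e(a)$, over all $a\in\Delta_2$ and all scenes of the model. If $g,h,gh\in\Delta$, then $\rho(g)\rho(h)$ and $\rho(gh)$ agree on $\Omega$ by (4). When $|\Omega|\ge3$, they are equal, so $\rho$ is a local representation.

Otherwise $\Omega=\{p_e(1),p_e(\gamma)\}$ in every scene, and each $\rho(h)$ permutes $\Omega$ by (4). Replacing $\rho(h)$ with the corresponding $2\times2$ permutation matrix gives a local representation.

In both cases $\rho(\gamma)\ne1$ for every scene, since $\rho(\gamma)$ moves $p_e(1)$ to $p_e(\gamma)$. Every tuple assigned to the model therefore survives in $\rho$. This proves Proposition 4. ∎

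### 2.4 Proof of Theorem 1

For the upper bound, let $\rho$ be a representation over $\mathbb F$, and adjoin an indeterminate $\xi$. A matrix over $\mathbb F$ that fixes the projective point $(1:\xi)$ is scalar. After a change of basis over $\mathbb F(\xi)$, Theorem 2 of [15] thus applies to the group $\rho(\Gamma)$.

Take a family of $\pi_k(\Gamma)$ representations as in the definition, assuming that this number is finite. Relabel $G$ through each of them, discard the infeasible inputs, and use the matrix of [15] for each remaining one. Every packing of a relabeled graph is a packing of $G$. Conversely, the $k$ labels of a packing of $G$ survive in some member of the family. Hence $N_k(\Gamma)\le\pi_k(\Gamma)$.

For the lower bound, suppose that $N:=N_k(\Gamma)$ is finite. Apply Proposition 4 to each $\Delta$, with $\mathcal T$ consisting of all $k$-tuples of non-identity elements of $\Delta$.

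We pass to $\Gamma$ by compactness, as in Mal'cev's local theorem [10]. Take $N$ sorts of fields, with constants for the entries of matrices $\rho_1(g),\dots,\rho_N(g)$ for all $g\in\Gamma$. Write first-order axioms saying that

- each matrix is invertible;
- $\rho_i(g)\rho_i(h)$ is proportional to $\rho_i(gh)$;
- for each $k$-tuple of non-identity elements, there is an $i$ for which all $k$ matrices are non-scalar.

Any finitely many axioms are satisfied by the local representations of a suitable $\Delta$. So all the axioms can be satisfied together, and $\pi_k(\Gamma)\le N$. ∎

### 2.5 Proof of Theorem 2

If every finite tuple of non-identity elements survives in some representation, the same compactness argument gives an injective representation. This proves the last assertion.

Let $\tau=(\gamma_1,\dots,\gamma_k)$ survive in no representation. By compactness, there is a finite set $\Delta$ containing its entries, with $1\in\Delta=\Delta^{-1}$, such that $\tau$ survives in no local representation of $\Delta$. Proposition 4, with $N=1$ and $\mathcal T=\{\tau\}$, gives a graph $H$ for which *no sound model accepts all $\tau$-linkages*. Number these linkages $1,\dots,M$.

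For $l\ge1$, put $q:=5Ml$ and construct $G_l$ as follows.

- Take vertices $z_{j,i}$ for $1\le j\le k$ and $0\le i\le l+1$. The terminals are the vertices $z_{j,0}$ and $z_{j,l+1}$.
- For each *stage* $i=1,\dots,l$, take $q$ disjoint copies of $H$. In each copy and for each $j$, add an edge from $z_{j,i-1}$ to $s_j$ with label $1$, and an edge from $t_j$ to $z_{j,i}$ with label $\gamma_j^{-1}$.
- For each $j$, add an edge from $z_{j,l}$ to $z_{j,l+1}$ with label $\gamma_j$.

The graph has $O(l^2)$ edges. A sequence $\omega\in([q]\times[M])^l$ chooses a copy and a $\tau$-linkage in each stage, and so determines a packing of $G_l$. Put $\eta:=1/(2M)$. The next claim shows that a reduction needs at least $(1+\eta)^l$ instances, which proves the theorem. Its first step is the standard passage to a spread subfamily (cf. [1]).

**Claim 12.** *A sound model for $G_l$ accepts at most a fraction $(1+\eta)^{-l}$ of these sequences.*

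*Proof.* Suppose that it accepts more. For a partial sequence $\zeta$ defined on a set $J$ of stages, let $\delta(\zeta)$ be the fraction of its extensions that are accepted. Choose $\zeta$ to maximize $\delta(\zeta)(1+\eta)^{-|J|}$. Comparison with the empty sequence shows that $J$ omits some stage $i$.

Let $\omega$ be a uniformly random accepted extension of $\zeta$. By maximality, any prescribed values in $r$ stages outside $J$ occur with probability at most $\bigl((1+\eta)/(qM)\bigr)^r$.

Some copy $c$ in stage $i$ is chosen with probability at least $1/q$. For every $p\in[M]$, it follows that
$$\Pr[\omega_i=(c,p)]\ge\frac1q-\frac{(M-1)(1+\eta)}{qM}\ge\frac1{2qM}.$$
Conditioned on this event, any given copy in another stage outside $J$ is used with probability at most $2(1+\eta)^2/q<5/q$.

We can therefore choose accepted extensions $\omega^1,\dots,\omega^M$ of $\zeta$ such that $\omega^p_i=(c,p)$ and no two share a copy in a stage outside $J+i$. Indeed, choosing them one at a time, we must avoid fewer than $Ml$ copies, and $Ml\cdot5/q=1$.

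Let $F$ be the union of these $M$ packings, without the edges inside copy $c$ of stage $i$. In every other copy, $F$ contains at most one $\tau$-linkage. Thus $F$ has $2k$ components, each joining one terminal of $G_l$ to the corresponding terminal of the distinguished copy of $H$. Every path between these two vertices in the component has label $1$.

Let $I\subseteq E(H)$ be an edge set in the distinguished copy. A packing in $F\cup I$ uses all $2k$ terminals of $G_l$, so it restricts to a packing of $H$ in $I$. Replace $B$ with $B+\sum_{e\in F}y_e\lambda_e$ for new indeterminates $y_e$, and keep only the lines of the distinguished copy. The result is a sound model for $H$ that accepts all $M$ linkages, a contradiction. ∎

### 2.6 Proof of Theorem 3

Suppose first that all the families $\mathcal D(G,A)$ are linear. Let $H$ be any $\Gamma$-labeled graph with two terminals $s,t$. Subdivide each edge $e$ by a vertex $v_e$, preserving the label of the edge. Attach two new terminals $a_e,b_e$ to $v_e$ so that the path $a_e,v_e,b_e$ is non-zero. Call the result $(G,A)$.

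For $I\subseteq E(H)$, put $X_I:=\{s,t\}\cup\{a_e,b_e:e\notin I\}$. If $a_e$ and $b_e$ are both ends of paths in a disjoint family, then they are joined to each other through $v_e$. Hence $X_I\in\mathcal D(G,A)$ exactly when $I$ contains a non-zero $s$–$t$ path.

Let $B$ represent $\mathcal D(G,A)$, and let $Z_e$ consist of the unit vectors of $a_e$ and $b_e$. The coefficient of $\prod_{e\in I}x_e$ in $\operatorname{Pf}(B+\sum_ex_e\lambda_e)$ is $\pm\operatorname{Pf}B[X_I]$. So this is a sound model for $H$ that accepts every non-zero $s$–$t$ path. Proposition 4 with $k=N=1$, followed by compactness, gives an injective representation.

Conversely, suppose that $\Gamma$ embeds in $\mathrm{PGL}(2,\mathbb F)$. As in Section 2.4, after extending the field we may assume that a one-dimensional subspace $Y\subseteq\mathbb F^2$ is moved by every non-identity element. Choose a matrix $\rho(h)$ for each $h\in\Gamma$.

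We use the lines of [14, 15]. Attach the space $\mathbb F^2$ to each non-terminal and $\mathbb F^2/Y$ to each terminal. The line of an edge from $u$ to $v$ with label $h$ sends $x\in\mathbb F^2$ to $x$ at $u$ and $-\rho(h)x$ at $v$. For each non-terminal, add a *vertex line* spanning its space. Let $T:=\sum_sy_s\lambda_s$, summed over all these lines with indeterminate coefficients.

For $X\subseteq A$, let $T_X$ be the principal submatrix on the non-terminal coordinates and $X$. It is nonsingular exactly when some of the lines, projected to these coordinates, form a basis. An edge incident to $A\setminus X$ either acts as a vertex line or has rank at most one, so we may ignore such edges.

Given such a basis, consider a component of the graph formed by its edges on $(V\setminus A)\cup X$. Suppose that the component has $n$ non-terminals, $r$ terminals, and $b$ chosen lines. Then $2b=2n+r$ and $b\ge n+r-1$. Hence $r\in\{0,2\}$, and for $r=2$ the component is a tree without vertex lines.

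In a linear dependence among the columns of such a tree, removing non-terminal leaves shows that only the path $P$ between the terminals is involved. Propagating the coefficients along $P$ shows that a dependence exists exactly when the label of $P$ fixes $Y$, that is, when the label is $1$. So a basis yields $X\in\mathcal D(G,A)$. In the other direction, disjoint non-zero paths with end set $X$ form a basis together with the vertex lines of the unused non-terminals.

Thus $T_X$ is nonsingular exactly for $X\in\mathcal D(G,A)$. In particular $T_\emptyset$ is nonsingular, and its Schur complement in $T$ is the required matrix. ∎

## 3 Applications

### 3.1 Finitely Generated Abelian Groups

A finitely generated abelian group embeds in some $\mathrm{PGL}(2,\mathbb F)$ exactly when it has cyclic torsion or is an elementary abelian $p$-group (cf. [3]). To see this, let $\mathbb F$ be algebraically closed. A non-identity unipotent element has centralizer $(\mathbb F,+)$, and a semisimple element of order greater than two has centralizer $\mathbb F^\times$. An abelian subgroup with neither kind of element has exponent at most two. Conversely, the two types of groups embed in $\mathbb C^\times$ and in the additive group of a finite field, respectively.

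Write $\Gamma=\mathbb Z^r\times T$ additively, with $T$ finite. For a prime $p$, let $\Gamma[p]:=\{x:px=0\}$, and let $r_p$ and $r'_p$ be the dimensions over $\mathbb F_p$ of $\Gamma[p]$ and $\Gamma[p]\cap p\Gamma$.

**Corollary 13.** *Let $\Gamma$ be a non-trivial finitely generated abelian group.*

(a) *$N_1(\Gamma)$ is the minimum of $c+|\{p:r_p>c\}|$ over all integers $c\ge\max_pr'_p$, with the additional condition $c\ge1$ if $\Gamma$ is infinite.*

(b) *Suppose that $\Gamma$ embeds in no $\mathrm{PGL}(2,\mathbb F)$, and let $p$ be the least prime with $r_p\ge2$. Put $k_0:=p$ if $\Gamma$ has an element of order $p^2$, and $k_0:=p+1$ otherwise. Then $N_k(\Gamma)$ is finite for $k\le k_0$, and the bound of Theorem 2 holds for $k>k_0$.*

*Proof.* We use the quotients $\Gamma/q\Gamma$ for primes $q$, and the maps $\mathrm{id}\times\chi$ for characters $\chi\colon T\to\mathbb C^\times$. Elements of infinite order survive in every map of the second kind. Each non-zero torsion element may be replaced by a multiple of prime order. Any choice of one linear functional on each $\Gamma[q]$ is realized by a character of $T$.

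(a) Consider a family with trivial common kernel in which $c$ images have cyclic torsion and the others are elementary abelian. The first $c$ maps have a common kernel of codimension at most $c$ in $\Gamma[p]$, and the others kill $\Gamma[p]\cap p\Gamma$. So $c\ge r'_p$. An elementary abelian $p$-quotient is needed whenever $r_p>c$, and $c\ge1$ is needed if $\Gamma$ is infinite.

Conversely, choose $c$ characters that are jointly injective on $\Gamma[p]$ when $r_p\le c$, and on $\Gamma[p]\cap p\Gamma$ otherwise. Add the quotient $\Gamma/p\Gamma$ for each prime of the latter kind.

(b) A vector space over $\mathbb F_q$ is not covered by $q$ hyperplanes, so any $q$ non-zero vectors survive under some functional. If $r_q=1$, any number of them do. Hence characters handle every $k$-tuple with $k\le p$. They also handle every $(p+1)$-tuple, except possibly those consisting entirely of elements of order $p$. If there is no element of order $p^2$, these survive in $\Gamma/p\Gamma$.

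For the converse, take a subgroup $\mathbb Z_p^2$ and one generator of each of its $p+1$ subgroups of order $p$. Every image with cyclic torsion kills one of these elements, and every elementary abelian $q$-quotient with $q\ne p$ kills them all. If there is an element of order $p^2$, we can arrange that one generator lies in $p\Gamma$. Otherwise we add a non-zero element of $p\Gamma$, which exists because $\Gamma$ is not elementary abelian. The resulting $(k_0+1)$-tuple survives in no representation. Longer tuples are obtained by repeating entries. ∎

For example, $N_1(\mathbb Z_4^r)=r$, so the number of instances in [15, Section 3.3] is optimal for these groups. In contrast, one instance suffices for $\mathbb Z_2^r$.

For $\Gamma=\mathbb Z_2\times\mathbb Z_4$, we have
$$N_1(\Gamma)=2,\qquad N_2(\Gamma)=3,\qquad N_3(\Gamma)=\infty.$$
For the middle value, the quotients by the three involutions suffice. Two representations do not, since we can choose a non-zero element from each kernel.

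### 3.2 Finite Cyclic Groups over $\mathbb Q$

If $\Gamma$ is finite and $\mathbb F$ is infinite, Theorem 1 remains true when all matrices and all representations are required to be over $\mathbb F$. For the lower bound, Proposition 4 with $\Delta=\Gamma$ gives representations over rational function fields over $\mathbb F$. Only finitely many polynomials must remain non-zero, so the variables can be specialized in $\mathbb F$. For the upper bound, a non-identity projective transformation fixes at most two points, so the point required in [15] exists over $\mathbb F$.

The finite orders of elements of $\mathrm{PGL}(2,\mathbb Q)$ are $1,2,3,4,6$ (see [3]). Hence, for $n\ge2$, one rational instance suffices for $\mathbb Z_n$ exactly when $n\in\{2,3,4,6\}$. For $k=1$, a bounded number of rational instances suffices exactly when $n$ divides $12$. In particular, the real matrices used for $\mathbb Z_5$ in [15, Section 3.2] cannot be replaced by any bounded number of rational ones.

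### 3.3 Quaternion and Symmetric Groups

The quaternion group $Q_8$ embeds in no $\mathrm{PGL}(2,\mathbb F)$. Over the algebraic closure, an element of order four is semisimple. Any element that inverts it by conjugation swaps its two fixed points and is therefore an involution, whereas in $Q_8$ such elements have order four. Every non-trivial normal subgroup of $Q_8$ contains $-1$, so $-1$ survives in no representation.

Similarly, for $n\ge6$, the symmetric group $S_n$ contains $\mathbb Z_2\times\mathbb Z_4$. Every representation of $S_n$ thus has a non-trivial kernel, which contains the alternating group.

For these groups, Theorem 2 applies already with $k=1$. A shortest non-zero path between two terminals can be found with $O(|E|\log|V|)$ elementary operations by the algorithm of Iwata and Yamaguchi [8]. Yet reductions in the sense of Section 1.2 need $2^{\Omega(\sqrt{|E|})}$ instances for this task in the worst case.
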